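# A Short Proof of Variance Optimality in Federated Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xu, Cui, Xu and Cheng says that their federated domain adaptation estimate of the target risk is asymptotically unbiased and has the least asymptotic variance in its class. We derive both properties from one mean-square inequality and one covariance identity. The same argument identifies the leading term of each variance. The printed statement needs two corrections, and we show by counterexamples that it is false without either of them.

*Keywords:* Covariate shift; federated learning; control variates; inverse-variance weighting.

AMS Subject Classification: 62F12, 62G20

## 1. Introduction

Under covariate shift, a risk on an unlabeled target population can be estimated by reweighting labeled source data [2]. Xu *et al.* [1] study this problem when the sources cannot pool their data. Each source fits a density ratio and a model, evaluates the weighted loss on a validation fold, and corrects the result by a control variate with estimated coefficient $\hat\eta_j$. Deterministic convex combinations of these local estimates form a class $\hat f_{\lambda}$. The federated domain adaptation estimate (FedDAE) $\hat f_{FedDA}$ uses estimated inverse-variance weights.

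Let $f_T$ be the target risk, $n$ the smallest sample size used for fitting, and $m$ the smallest validation size. The main theorem of [1], its second, makes two claims:

- **(P1)** $\mathbb E\hat f_{\lambda}\to f_T$ and $\mathbb E\hat f_{FedDA}\to f_T$ as $n\to\infty$.
- **(P2)** $\lim\mathbb V[\hat f_{FedDA}]\le\lim\mathbb V[\hat f_{\lambda}]$ as $n,m\to\infty$.

The proof in [1], the only one we know, passes to the limit separately in the mean and variance of each successive estimator. It also treats the estimated weights as constants, and treats the local estimates as independent although they share the target sample.

We write the error of every estimator as one inner product $\hat b\cdot\hat G$. A single inequality bounds its $L^2$ distance from a sum $b\cdot G$ of independent centered variables, however $\hat b$ depends on the data. Means and standard deviations are 1-Lipschitz in $L^2$, so no variance of a fitted estimator has to be expanded.

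The printed theorem cannot be proved word for word. First, (P1) fails with fixed validation sizes. We prove it when $m\to\infty$, as in (P2), and also for fixed validation sizes when the coefficients are estimated on a separate fold. Second, the hypothesis that the coefficients are uniformly bounded must refer to the estimates $\hat\eta_j$. If it refers only to their population values, (P2) fails. Without that bound we still obtain optimality in the sense of limit distributions. The regularity conditions that [1] uses within its proof are listed in Sec. 2.1.

**Related Work.** For known ratios and variances, Agarwal *et al.* [3] and Nomura and Saito [4] prove that inverse-variance weights are optimal. The Cauchy–Schwarz step in [1] follows [4]. Kallus *et al.* [5] treat estimated weights and control variates by cross-fitting, and Lavancier and Rochet [6] compare estimated combinations of estimators with the ideal one.

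Hesterberg [7] and You *et al.* [8] use the importance weight as a control variate. The bias caused by an estimated coefficient, and its removal by splitting, are well known; see Nelson [9]. Glynn and Szechtman [10] give limit theory for estimated coefficients, and Zhao [11] proves a first-order equivalence of variances in survey sampling.

We take the idea of comparing with an ideal linear statistic from this literature. Our covariance identity is an instance of the classical criterion for minimum variance [12, Sec. 2.1]. What is new here is the reduction of the theorem of [1] to these two steps, together with the corrections.

**Contributions.**

- We give a short proof of the corrected theorem. It also yields the first theorem of [1] and its two corollaries, correspondingly corrected, and uses no result of [1].
- Both sides of (P2) are zero. We also prove the comparison at the informative scale $1/m$.
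- We give counterexamples to the uncorrected statements.

Sec. 2 states the results, Sec. 3 gives the counterexamples, and Sec. 4 sums up. The whole proof of the main theorem is in parts A1–A3 of the appendix.

## 2. Method

There are $K$ sources and one target. The hyperparameter $\theta$ is fixed and mostly omitted from the notation. All functions and estimators are assumed measurable.

### 2.1. FedCS setting

In the federated covariate shift (FedCS) setting, $z=(x,y)$ has law $p_j$ at source $j$ and law $p_T$ at the target. The symbols $\mathbb E_j$ and $\mathbb E_T$ denote integration over a fresh $z$, with the data held fixed. The symbols $\mathbb E$ and $\mathbb V$ refer to the data, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ with $|\cdot|$ the Euclidean norm.

Source $j$ has i.i.d. folds $D_j^{de},D_j^{tr},D_j^{val}$ of sizes $n_j^{de},n_j^{tr},m_j$. The target has an i.i.d. feature sample $D_T$ of size $n_T$. All these samples are independent. Put
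$$
n=\min_j\min(n_j^{de},n_j^{tr},n_T),\qquad m=\min_j m_j,\qquad N=\sum_j m_j,
$$
and let $P_j$ denote the average over $D_j^{val}$.

Write $\ell_\omega(z)=L(h(x;\omega,\theta),y)\ge0$ for the loss of the model with parameter $\omega\in\Omega$. As in [1], outputs and predictions lie in a bounded set and $L$ is Lipschitz, so the losses are uniformly bounded. The parameter $\hat\omega_j$ minimizes the average loss over $D_j^{tr}$. The ratio estimate $\hat r_j$ is computed from $D_j^{de}$ and $D_T$.

**Assumption 1.** $dp_T=r_j(x)\,dp_j$ for a bounded function $r_j$.

**Assumption 2.** $\Omega$ is a compact metric space, $h$ is continuous in $\omega$, and $\mathbb E_j\ell_\omega$ has a unique minimizer $\omega_j$.

**Assumption 3.** $\mathbb E_T\ell_{\omega_j}=f_T$ for every $j$.

**Assumption 4.** $\mathbb E\,\mathbb E_j(\hat r_j-r_j)^2\to0$ as $n\to\infty$.

Assumption 1 and the continuity of $h$ are stated in [1]. Compactness and uniqueness are used in its appendix to obtain $\hat\omega_j\to\omega_j$.

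Assumption 3 is the identification made there after the step marked $(*)$. It is unavoidable, since Theorem 1 applied to source $j$ alone gives the limiting mean $\mathbb E_T\ell_{\omega_j}$.

For the ratio, [1] quotes from [13] the convergence in probability of unconstrained least-squares importance fitting (uLSIF), and then invokes bounded convergence. Any uniformly bounded consistent estimate satisfies Assumption 4. In A5 we also verify it directly for kernel uLSIF, with no bound on $\hat r_j$.

### 2.2. Estimation of the target risk function

Let $\ell_j=\ell_{\omega_j}$ and $\hat\ell_j=\ell_{\hat\omega_j}$, and define
$$
g_j=(r_j\ell_j-f_T,\ r_j-1),\qquad \hat g_j=(\hat r_j\hat\ell_j-f_T,\ \hat r_j-1).
$$
Assumptions 1 and 3 give $\mathbb E_jg_j=0$ and $|g_j|\le M$ for a constant $M$. Set
$$
G=(P_jg_j)_{j\le K}\in\mathbb R^{2K},\qquad \hat G=(P_j\hat g_j)_{j\le K},\qquad \delta^2=\sum_j\mathbb E\,\mathbb E_j|\hat g_j-g_j|^2 .
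$$
The fitting error $\delta$ does not depend on the validation sizes. Assumptions 1–4 are in force in all the results of this section.

**Lemma 1.** *$\delta\to0$ as $n\to\infty$.*

**Lemma 2.** *Let $b\in\mathbb R^{2K}$ be deterministic, and let $\hat b$ be any random vector with $|\hat b|\le B$. Then*
$$
\|\hat b\cdot\hat G-b\cdot G\|_2\le B\delta+M\sqrt{2K/m}\;\|\hat b-b\|_4. \tag{1}
$$

#### 2.2.1. FedIWE

The local estimate and the federated importance weighting estimate (FedIWE) are
$$
\hat f_{IW,j}=P_j(\hat r_j\hat\ell_j),\qquad \hat f_{FedIW}=\sum_j\frac{m_j}{N}\hat f_{IW,j}.
$$

**Theorem 1.** *For fixed $m_j$ and $n\to\infty$,*
$$
\mathbb E\hat f_{IW,j}\to f_T,\qquad \mathbb V[\hat f_{IW,j}]\to\frac{\mathbb E_j(r_j\ell_j)^2-f_T^2}{m_j}.
$$

This is the first theorem of [1]. The factor $1/m_j$ is missing from the statement there, but appears later in that paper's appendix.

#### 2.2.2. FedDAE

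Let $\Sigma_j$ be the covariance matrix of $g_j$ under $p_j$. Let $\hat\Sigma_j$ be the empirical covariance matrix of $\hat g_j$ on $D_j^{val}$, with divisor $m_j$; it does not involve the unknown $f_T$. The control coefficient and the divergence measure $\operatorname{Div}_j$ of [1] are
$$
\eta_j=-\frac{\Sigma_{j,12}}{\Sigma_{j,22}},\qquad d_j=(1,\eta_j)\,\Sigma_j\,(1,\eta_j)^\top. \tag{2}
$$
Define $\hat\eta_j$ and $\hat d_j$ by the same formulas with hats. As in [1], we require $\Sigma_{j,22}=\operatorname{Var}_j(r_j)>0$. We also require $d_j>0$, without which the ideal weights of [1] are undefined.

**Definition 1.** Let $\hat f_{CV,j}=P_j[\hat r_j\hat\ell_j+\hat\eta_j(\hat r_j-1)]$. For deterministic $\lambda_j\ge0$ with $\sum_j\lambda_jm_j=1$, put
$$
\hat f_\lambda=\sum_j\lambda_jm_j\hat f_{CV,j},\qquad
\hat f_{FedDA}=\sum_j\hat\alpha_j\hat f_{CV,j},\qquad
\hat\alpha_j=\frac{m_j/\hat d_j}{\sum_k m_k/\hat d_k}.
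$$
If $\hat\Sigma_{j,22}=0$, set $\hat\eta_j=0$. If some $\hat d_k=0$, set $\hat\alpha_j=m_j/N$ for all $j$.

The weights $\lambda$ may vary with the sample sizes. To the three federated estimates we attach the numbers
$$
v_{FedIW}=\sum_j\frac{m_j\Sigma_{j,11}}{N^2},\qquad
v_\lambda=\sum_j\lambda_j^2m_jd_j,\qquad
v_{FedDA}=\Big(\sum_j\frac{m_j}{d_j}\Big)^{-1}.
$$

**Theorem 2.** *Suppose $|\hat\eta_j|\le H$ for a constant $H$. Let $\hat f$ be any of $\hat f_{FedIW}$, $\hat f_\lambda$ and $\hat f_{FedDA}$, and let $v$ be the corresponding number. Then $v_{FedDA}\le v$, and the following hold.*

*(i) If $n,m\to\infty$ at arbitrary rates, then $\mathbb E(\hat f-f_T)^2\to0$. In particular,*
$$
\lim\mathbb E\hat f=f_T,\qquad \lim\mathbb V[\hat f_{FedDA}]\le\lim\mathbb V[\hat f].
$$

*(ii) If in addition $m\delta^2\to0$, then $\mathbb E\hat f=f_T+o(m^{-1/2})$ and $\mathbb V[\hat f]=v+o(1/m)$. Hence*
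$$
\limsup\ m\big(\mathbb V[\hat f_{FedDA}]-\mathbb V[\hat f]\big)\le0 .
$$

*(iii) Suppose each $\hat\Sigma_j$ is computed instead on a further independent fold of size at least $n$. Then, for fixed $m_1,\dots,m_K$ and $\lambda$, we have $\mathbb E\hat f\to f_T$ and $\mathbb V[\hat f]\to v$ as $n\to\infty$.*

Part (i) is (P2) together with the corrected (P1). Part (ii) goes further. By Lemma 1 it covers the order of limits used in the calculations of [1], where $n\to\infty$ first. Part (iii) recovers (P1) in its printed limit. The two corollaries of [1] correspond to the cases $K=1$ and $\hat f=\hat f_{FedIW}$.

The bound can always be enforced by clipping $\hat\eta_j$ to $[-H,H]$ with $H>\max_j|\eta_j|$, and the proof is unchanged. For the unmodified estimators we have the following.

**Corollary 1.** *With no bound on $\hat\eta_j$, we have $\hat f\to f_T$ in probability as $n,m\to\infty$. If also $m\delta^2\to0$ and $N/m$ is bounded, then $(\hat f-f_T)/\sqrt v$ converges in law to $\mathcal N(0,1)$, where again $v\ge v_{FedDA}$.*

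Thus Theorem 2(i) also holds under any other condition that makes $\hat f^2$ uniformly integrable.

## 3. Counterexamples

In both cases $\Omega$ is a single point, $h\equiv0$, $L(\hat y,y)=|\hat y-y|$ and $y\ge0$, so the loss is $y$. We use unpenalized uLSIF with the single, correctly specified basis function $r_j$. This gives
$$
\hat r_j=\hat\rho_jr_j,\qquad \hat\rho_j=\frac{\text{mean of }r_j\text{ over }D_T}{\text{mean of }r_j^2\text{ over }D_j^{de}} .
$$
Our ratios lie in $[1/2,2]$, so $\hat\rho_j$ is positive and bounded, and it tends to 1. Assumptions 1–4 therefore hold. The factor $\hat\rho_j$ cancels from $\hat\eta_j$. Below, bars denote averages over $D_1^{val}$, and $s^2$ is the empirical variance of $r=r_1$ on that fold.

**Case 1: (P1) fails for every fixed validation size $m\ge2$.** Let $K=1$, so that $\hat f_\lambda=\hat f_{FedDA}=\hat f_{CV,1}$. Let $x$ be uniform on $[1/2,3/2]$, and put $I=[3/4,5/4]$. Set $y=\mathbf 1_I(x)$, and let $r(x)=1$ on $I$ and $r(x)=x$ elsewhere. Then $ry=y$, $f_T=1/2$, $\eta_1=0$ and $d_1=1/4$.

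Any two observations satisfy $|y-y'|\le4|r-r'|$, so $|\hat\eta_1|\le4$. When $s>0$ we have $\hat\eta_1=\bar y(\bar r-1)/s^2$. Bounded convergence gives
$$
\lim_{n\to\infty}\mathbb E\hat f_{CV,1}=\frac12+\mathbb E\Big[\frac{\bar y(\bar r-1)^2}{s^2};\ s>0\Big]>f_T .
$$
The inequality is strict because the integrand is positive when exactly one observation lies outside $I$.

The set on which $r=1$ is not essential to the failure. With $r(x)=y=x$ and $m=2$, the limit is $\mathbb E(x_1+x_2-x_1x_2)=1$, whereas $f_T=13/12$.

**Case 2: (P2) fails if only the population coefficients are bounded.** Let $K=2$ and $m_1,m_2\ge3$. Let $y$ be uniform on $(0,1)$ and independent of $x$. At source 1, let $x$ be uniform on $(0,1)$ and let $r_1(x)=\kappa(1+e^{-1/x})$, where $\kappa\in(1/2,1)$ is the normalizing constant. Define source 2 by $r_2=1/2$ on an interval of target probability $1/4$, and $r_2=3/2$ elsewhere. Both $\eta_j$ are finite constants and both $d_j$ are positive.

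When both values of $r_2$ occur, $-\hat\eta_2$ is the difference of the two group means of $r_2y$. Hence $|\hat\eta_2|\le3/2$. If $\lambda$ puts all its weight on source 2, Theorem 2(i) for that source alone gives $\mathbb V[\hat f_\lambda]\to0$.

Now condition on all data except $D_1^{val}$. Almost surely $\hat\rho_1\kappa\ne1$ and $\hat d_2>0$. Since $\hat d_1\le\hat\Sigma_{1,11}$ is bounded, $\hat\alpha_1$ is bounded away from zero.

Let $A_t$ be the event that all features in $D_1^{val}$ are below $t$. For small $t$, the factor $|\hat\rho_1\bar r-1|$ is bounded away from zero on $A_t$. Thus $|\hat f_{FedDA}|\ge c|\hat\eta_1|-c'$ on $A_t$, with $c,c'>0$ independent of $t$.

Given the features, $\hat\eta_1$ has variance
$$
\frac{\sum_i r(x_i)^2(r(x_i)-\bar r)^2}{12m_1^2s^4}\ge\frac{\kappa^2}{12m_1s^2}.
$$
On $A_t$ we have $s\le\kappa e^{-1/t}$, so
$$
\mathbb E[\hat\eta_1^2;A_t]\ge \frac{t^{m_1}e^{2/t}}{12m_1}\to\infty\qquad(t\downarrow0).
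$$
Therefore $\mathbb E\hat f_{FedDA}^2=\infty$, and FedDAE has no finite variance at any of these sample sizes.

## 4. Conclusion

Inequality (1) replaces every estimator of [1] by a linear statistic, and one covariance calculation compares these statistics. This proves the asymptotic unbiasedness and variance optimality of FedDAE, with the two necessary corrections, while allowing for the dependence among the fitted quantities. Like the original theorem, our results concern a fixed hyperparameter.

## References

1. Y. Xu, W. Cui, J. Xu and H. Cheng, Federated covariate shift adaptation for missing target output values, arXiv:2302.14427 (2023).
2. H. Shimodaira, Improving predictive inference under covariate shift by weighting the log-likelihood function, *J. Statist. Plann. Inference* **90** (2000) 227–244.
3. A. Agarwal, S. Basu, T. Schnabel and T. Joachims, Effective evaluation using logged bandit feedback from multiple loggers, *Proc. KDD* (2017), arXiv:1703.06180.
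4. M. Nomura and Y. Saito, Efficient hyperparameter optimization under multi-source covariate shift, *Proc. CIKM* (2021), arXiv:2006.10600.
5. N. Kallus, Y. Saito and M. Uehara, Optimal off-policy evaluation from multiple logging policies, *Proc. ICML* (2021), arXiv:2010.11002.
6. F. Lavancier and P. Rochet, A general procedure to combine estimators, *Comput. Statist. Data Anal.* **94** (2016) 175–192.
7. T. Hesterberg, Weighted average importance sampling and defensive mixture distributions, *Technometrics* **37** (1995) 185–194.
8. K. You, X. Wang, M. Long and M. I. Jordan, Towards accurate model selection in deep unsupervised domain adaptation, *Proc. ICML* (2019).
9. B. L. Nelson, Control variate remedies, *Oper. Res.* **38** (1990) 974–992.
10. P. W. Glynn and R. Szechtman, Some new perspectives on the method of control variates, in *Monte Carlo and Quasi-Monte Carlo Methods 2000* (Springer, 2002), 27–49.
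11. J. Zhao, Optimal control variates for survey sampling and causal inference, arXiv:2608.15333 (2026).
12. E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd edn. (Springer, 1998).
13. T. Kanamori, T. Suzuki and M. Sugiyama, Statistical analysis of kernel-based least-squares density-ratio estimation, *Mach. Learn.* **86** (2012) 335–367.
14. R. I. Jennrich, Asymptotic properties of non-linear least squares estimators, *Ann. Math. Statist.* **40** (1969) 633–643.
15. S. Smale and D.-X. Zhou, Learning theory estimates via integral operators and their approximations, *Constr. Approx.* **26** (2007) 153–172.
16. K. Matsui, W. Kumagai, K. Kanamori, M. Nishikimi and T. Kanamori, Variable selection for nonparametric learning with power series kernels, arXiv:1806.00569 (2018).

## Appendix

Throughout, $C$ is a common bound for the losses and the ratios $r_j$.

**A1. Proof of Lemma 1**

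This is the classical consistency argument for minimizers (cf. [14]). Put
$$
w_t(z)=\sup\{|\ell_\omega(z)-\ell_{\omega'}(z)|:\operatorname{dist}(\omega,\omega')<t\}.
$$
Uniform continuity in $\omega$ and bounded convergence give $\mathbb E_jw_t\to0$ as $t\downarrow0$.

Let $R(\omega)=\mathbb E_j\ell_\omega$, let $\hat R$ be its empirical version on $D_j^{tr}$, and let $\Delta=\sup_\Omega|\hat R-R|$. For a finite $t$-net $\Omega_t$,
$$
\mathbb E\Delta\le\mathbb E\max_{\Omega_t}|\hat R-R|+2\mathbb E_jw_t\le C|\Omega_t|\,n^{-1/2}+2\mathbb E_jw_t .
$$
Thus $\mathbb E\Delta\to0$. We have $R(\hat\omega_j)-R(\omega_j)\le2\Delta$, and $R$ is continuous with a unique minimizer on a compact space. Hence $\hat\omega_j\to\omega_j$ in probability. It follows that
$$
\mathbb E\,\mathbb E_j(\hat\ell_j-\ell_j)^2\le C\,\mathbb E_jw_t+C^2\Pr\{\operatorname{dist}(\hat\omega_j,\omega_j)\ge t\}
$$
tends to zero, on letting $n\to\infty$ and then $t\downarrow0$. Finally,
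$$
|\hat g_j-g_j|\le(C+1)|\hat r_j-r_j|+C|\hat\ell_j-\ell_j|,
$$
and Assumption 4 completes the proof. ∎

**A2. Proofs of Lemma 2 and Theorem 1**

Write
$$
\hat b\cdot\hat G-b\cdot G=\hat b\cdot(\hat G-G)+(\hat b-b)\cdot G. \tag{3}
$$
The function $\hat g_j$ is independent of $D_j^{val}$, so Jensen's inequality gives $\|\hat G-G\|_2\le\delta$. The first term of (3) therefore has norm at most $B\delta$.

By Cauchy–Schwarz, the second term has norm at most $\|\hat b-b\|_4\|G\|_4$. Expand $|P_jg_j|^4$ as a sum over four observation indices. A term in which some index occurs only once has mean zero, and at most $3m_j^2$ terms remain. Hence $\mathbb E|P_jg_j|^4\le3M^4/m_j^2$, and
$$
\|G\|_4^2\le\sum_j\|P_jg_j\|_4^2\le2KM^2/m .
$$
This proves (1).

Taking $\hat b=b$ to be a coordinate vector gives $\|\hat f_{IW,j}-P_j(r_j\ell_j)\|_2\le\delta\to0$. The i.i.d. average $P_j(r_j\ell_j)$ has exactly the mean and variance stated in Theorem 1. ∎

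**A3. Proof of Theorem 2**

The source weights sum to one, so $\hat f-f_T=\hat b\cdot\hat G$. The blocks of $\hat b$, and of its population version $b$, are as follows, where $\alpha_j=v_{FedDA}\,m_j/d_j$.

| $\hat f$ | $\hat b_j$ | $b_j$ |
|---|---|---|
| $\hat f_{FedIW}$ | $(m_j/N)(1,0)$ | $(m_j/N)(1,0)$ |
| $\hat f_\lambda$ | $\lambda_jm_j(1,\hat\eta_j)$ | $\lambda_jm_j(1,\eta_j)$ |
| $\hat f_{FedDA}$ | $\hat\alpha_j(1,\hat\eta_j)$ | $b_j^*=\alpha_j(1,\eta_j)$ |

In each row, $|\hat b|$ and $|b|$ are at most $B=1+H+\max_j|\eta_j|$. The blocks of $G$ are independent, so $b\cdot G$ has mean zero and variance $\sum_jb_j\Sigma_jb_j^\top/m_j=v=O(1/m)$.

*Optimality.* By (2), $\Sigma_j(1,\eta_j)^\top=(d_j,0)^\top$. Thus $\Sigma_jb_j^{*\top}/m_j=(v_{FedDA},0)^\top$ for every $j$. The first coordinates of the $b_j$ sum to one, so
$$
\operatorname{Cov}(b\cdot G,\ b^*\cdot G)=v_{FedDA}.
$$
Consequently $v-v_{FedDA}=\mathbb V[(b-b^*)\cdot G]\ge0$.

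*(i)* Apply (1) with the zero vector in place of $b$:
$$
\|\hat f-f_T\|_2\le B\big(\delta+M\sqrt{2K/m}\big)\to0 .
$$

*(ii)* By Cauchy–Schwarz, the empirical first and second moments of $\hat g_j$ differ from those of $g_j$, in $L^1$, by at most $\delta$ and $\delta(2M+\delta)$ respectively. The law of large numbers for $g_j$ then gives $\hat\Sigma_j\to\Sigma_j$ in probability. By continuity, $\hat\eta_j\to\eta_j$ and $\hat d_j/d_j\to1$ in probability.

If every $\hat d_k/d_k$ lies in $[q^{-1},q]$, then $\hat\alpha_j/\alpha_j\in[q^{-2},q^2]$, whatever the validation sizes. Therefore
$$
\hat b-b\to0\quad\text{in probability as }n,m\to\infty. \tag{4}
$$
Since $\hat b-b$ is bounded, $\|\hat b-b\|_4\to0$. Now (1) and $m\delta^2\to0$ give
$$
\|\hat f-f_T-b\cdot G\|_2=o(m^{-1/2}).
$$
Means and standard deviations are 1-Lipschitz in $L^2$. Hence $\mathbb E\hat f=f_T+o(m^{-1/2})$ and $\mathbb V[\hat f]^{1/2}=v^{1/2}+o(m^{-1/2})$. Squaring gives $\mathbb V[\hat f]=v+o(1/m)$.

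*(iii)* The proof of (4), applied to the separate fold, needs only $n\to\infty$. Thus (1) gives $\hat f\to f_T+b\cdot G$ in $L^2$ with the validation sizes fixed. ∎

**A4. Proof of Corollary 1**

Neither (4) nor the inequality $v\ge v_{FedDA}$ uses the bound $H$. Since $b$ is bounded, (3) and (4) give
$$
\hat f-f_T=b\cdot G+O_P(\delta)+o_P(m^{-1/2}),
$$
which proves consistency.

We have $v\ge v_{FedDA}\ge\min_jd_j/N$. Under the additional conditions the remainder is therefore $o_P(\sqrt v)$. The statistic $b\cdot G$ has variance $v$ and is a sum of independent centered terms, uniformly of size $O(1/m)=o(\sqrt v)$. Lindeberg's central limit theorem applies. ∎

**A5. Assumption 4 for kernel uLSIF**

This part only verifies a hypothesis. It is the standard regularization argument of [15]; see [16] for its use with density ratios.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with $k(x,x)\le1$ that is dense in $L^2$ of the source feature law. Let $\hat r_j$ minimize over $\mathcal H$ the empirical version, on $D_j^{de}$ and $D_T$, of
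$$
J(u)=\mathbb E_ju^2-2\mathbb E_Tu+\gamma\|u\|_{\mathcal H}^2 .
$$
We claim that Assumption 4 holds if $\gamma\downarrow0$ and $\gamma^2\min(n_j^{de},n_T)\to\infty$.

Up to a constant, $J(u)=\mathbb E_j(u-r_j)^2+\gamma\|u\|_{\mathcal H}^2$. Let $u_\gamma$ be its minimizer. Comparison with a fixed $u$, followed by density, gives $\mathbb E_j(u_\gamma-r_j)^2\to0$. Comparison with $u=0$ gives $\mathbb E_ju_\gamma^2\le4C^2$.

Put $Su=\mathbb E_j[u(x)k(x,\cdot)]$ and $\mu=\mathbb E_Tk(x,\cdot)$, with empirical versions $\hat S$ and $\hat\mu$. Subtracting the two normal equations yields
$$
(\hat S+\gamma)(\hat r_j-u_\gamma)=(\hat\mu-\mu)-(\hat S-S)u_\gamma .
$$
The operator $\hat S$ is positive semidefinite, and the right side is a difference of independent centered sample means. Hence
$$
\mathbb E\sup_x|\hat r_j-u_\gamma|^2\le\mathbb E\|\hat r_j-u_\gamma\|_{\mathcal H}^2\le\frac1{\gamma^2}\Big(\frac1{n_T}+\frac{4C^2}{n_j^{de}}\Big)\to0,
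$$
which proves the claim. Truncating $\hat r_j$ at zero can only reduce its distance from $r_j$. ∎
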